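# Debiasing Underreported Data on a Graph When the True Counts Are Arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** One count $y_i\sim\mathrm{Bin}(n_i,p_i)$ is observed at each of the $M$ vertices of a graph, and both $n$ and $p$ are unknown. Existing methods separate them through replication, a prior, or a model for $n$. We show that when $p$ is smooth, it suffices that the true counts are positive and that a fixed fraction of them are at most $K$. Under edgewise smoothness we determine the minimax risk, up to constants, at every vertex of every graph. For a common probability $p\ge a$, the rate is $M^{-1/(2K)}$ if $a\ge1/2$ and $(M^{a/(1-a)}\log M)^{-1/(2K)}$ if $a<1/2$. Allowing a fraction $\pi_0$ of true zeros adds a term of order $\pi_0^{1/K}$. Under Laplacian smoothness, consistent estimation with unknown positive counts of bounded mean square is possible on exactly the same graph sequences as with known unit counts. One explicit algorithm underlies all of the upper bounds.

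## 1 Introduction

Police records, disease registries and wildlife surveys capture only some of the events that occur. A region with few reports may have few events or a low discovery probability, and the two explanations call for different responses. Since $\mathbb E[y_i]=n_ip_i$, the mean cannot distinguish them.

Jiang and Xie [1] asked whether a graph can supply the missing information when each region is observed once. Their algorithm GRAUD assumes that $\log p$ is smooth on the graph and that $\log n$ is close to the column space of a known covariate matrix. Their guarantee rests on this regression. It excludes an intercept, and its error bound contains the regression residual, which does not average out as the graph grows.

We remove the regression altogether. The starting point is the identity

$$\mathbb E\,(1-1/t)^{y_i}=(1-p_i/t)^{n_i}.\tag{1}$$

The right side is positive for $t>p_i$ and vanishes at $t=p_i$, *whatever the value of $n_i\ge1$*. Neighboring vertices with unrelated true counts therefore share an approximate zero, located at their discovery probability. Positivity is already assumed in [1], where the model is written for $\log n$.

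We turn this identity into an algorithm and find its fundamental limits. Theorem 1 gives the minimax risk at each vertex of an arbitrary graph. Corollary 1 gives the rate for the binomial $n$ problem in which every observation has its own $n_i$. Theorem 2 and Corollary 2 treat the Laplacian constraint of [1].

### 1.1 Related work

Estimation of $(n,p)$ from replicates goes back to Fisher and Haldane [2]. Olkin, Petkau and Zidek [3] studied its instability, and DasGupta and Rubin [4] proposed improved estimators. Schmidt-Hieber et al. [5] proved posterior consistency for small $p$ and examined varying $n_i$ by simulation. The theory in these papers concerns a common $n$.

Without replicates, it is usual to model the true counts, for example by a Poisson regression with an informative prior on the reporting rate [6], or by an Ising model [7]. Knape and Korner-Nievergelt [8] showed how strongly single-visit estimates depend on modeling assumptions.

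A common $p$ with varying $n_i$ is an incidental-parameter problem in the sense of Kiefer and Wolfowitz [9]. Identifying a noise level through a restriction on the signal's support is a known idea in deconvolution [10] and novelty detection [11]. The smallest transmission probability compatible with an observed state also appears in quantum optics [12]. Proposition 1 below is an elementary instance of this principle.

The closest technical work is on lossy population recovery [13, 14], where $p$ is *known* and the target is the mass at zero before thinning. Polyanskiy, Suresh and Wu [15] found the rate $M^{-\frac12\min\{1,p/(1-p)\}}$ up to logarithms; see also [16, 17]. This exponent and its transition at $1/2$ come from that literature. So does the complex-analytic method behind Lemmas 1 and 2, where we keep track of the logarithmic factor.

In our problem the thinning probability is itself the unknown, it changes between vertices, and the counts are fixed nuisance parameters. To our knowledge, minimax rates for this problem were not known even for a common $p$. Section 2 gives the setting and Section 3 the algorithm. Section 4 states the guarantees, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

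## 2 Problem setting

Let $G=(V,E)$ be an undirected graph with $M$ vertices and Laplacian $L$. Given the true counts $n\in\{0,1,\dots\}^M$, the observations are independent, with

$$y_i\sim\mathrm{Bin}(n_i,p_i),\qquad a\le p_i\le1,$$

where $a\in(0,1)$ is known. Vertices with $y_i=0$ are part of the data.

We estimate $v=\log p$. An estimate $\hat v$ gives debiased counts $\hat n_i=y_ie^{-\hat v_i}$ and an estimate $\hat N=\sum_i\hat n_i$ of the total $N=\sum_in_i$. In general, an individual small count cannot be recovered exactly even when $p$ is known.

We consider two forms of smoothness. The first bounds each edge by a given number $\rho_{jk}\ge0$:

$$|v_j-v_k|\le\rho_{jk}\quad\text{for all }(j,k)\in E.\tag{2}$$

Let $\rho(i,j)$ be the shortest-path distance for these edge lengths, and let $V_i(h)=\{j:\rho(i,j)\le h\}$. The second is the condition of [1], with a given $\epsilon_v>0$:

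$$v^TLv\le\epsilon_v.\tag{3}$$

For an integer $K\ge1$ and $0<\sigma\le1$, define

$$\theta=\min\Big\{1,\frac a{1-a}\Big\},\qquad
\nu(\sigma)=\begin{cases}\sigma,&a\ge1/2,\\ \sigma^\theta/\sqrt{\log(e/\sigma)},&a<1/2,\end{cases}
\qquad\omega(m)=\nu(m^{-1/2})^{1/K}.$$

We will see that $\omega(m)$ is the accuracy obtainable from $m$ vertices with a common probability.

For a summable sequence $g$, write $g(z)=\sum_kg_kz^k$, and let $g\circ p=\sum_kg_k\mathrm{Bin}(k,p)$ be its thinning. Then $(g\circ p)(z)=g(1-p+pz)$ and $(g\circ p)\circ q=g\circ(pq)$. The unit mass at $k$ is $\mathbf e_k$, the norm $\|\cdot\|$ is Euclidean, and $0^0=1$. Positive constants $c,C$ may change between lines.

## 3 Proposed debiasing algorithm: GRAZE

We call the algorithm GRAZE, for graph-based zero estimation. Fix a vertex $i$ and a probability vector $w$ concentrated near it. Put $\varphi(u)=1-e^{-u}$. Following (1), we look for the point at which

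$$\Phi(s)=\sum_jw_j\,\varphi(s-v_j)^{n_j}$$

becomes negligible as $s$ decreases. There are two obstacles.

First, the statistic in (1) grows exponentially in $y_i$ when $t<1/2$. We replace it by a bounded filter with a tuning parameter $\sigma\in(0,1]$. For $a\ge1/2$, let $\psi(y)=(1-1/a)^y$. For $a<1/2$, let $\lambda=\frac2{1-a}\log(e/\sigma)$ and

$$\psi(y)=\frac1{2\pi\mathrm i}\int_{\Re\xi=1/2}e^{\lambda(\xi-a)}A(\xi)\Big(1-\frac1\xi\Big)^yd\xi,\qquad
A(\xi)=\frac{(2\xi-1)(2\xi-a)}{(2a-1)a}\,\frac{e^{(\xi-a)^2}}{\xi-a}.\tag{4}$$

The line is oriented upward, and $\psi$ is real by conjugate symmetry. Define

$$\Psi_n(p)=\mathbb E\,\psi(\mathrm{Bin}(n,p)),\qquad\hat\Phi(s)=\sum_jw_j\Psi_{y_j}(ae^{-s}),\quad s\ge\log a.$$

For $a\ge1/2$ this is simply $\hat\Phi(s)=\sum_jw_j(1-e^{-s})^{y_j}$.

Second, the zero is shared only approximately. Varying $v$ by $h$ can change $\Phi$ by order $h$, whereas $\Phi(v_i+\delta)$ can be as small as $\delta^K$ when the counts equal $K$. A fixed threshold on $\hat\Phi$ would therefore guarantee an error of only $h^{1/K}$. We instead compare $\hat\Phi$ at two nearby points. Close to the zero, a small step multiplies $\Phi$ by a large factor, and farther away it does not. This comparison gives an error linear in $h$.

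> **Algorithm 1 (GRAZE at vertex $i$).**
>
> **Input:** $y,w,a,K,\sigma$, and the constant $J$ specified in (9).
>
> 1. Set $I=[\log a,0]$.
> 2. For $\delta=2^{-5},2^{-6},\dots$, as long as $\delta^K\ge\nu(\sigma)$:
>    - Put $\gamma=\delta/K$ and $T_\delta(s)=\hat\Phi(s)-\frac14\hat\Phi(s+24\gamma)$.
>    - Let $\hat s_\delta$ be the largest $s\in\gamma\mathbb Z\cap[\log a,2\gamma]$ with $T_\delta(s)\le\delta^K$, or $\log a$ if there is none.
>    - If $I$ meets $[\hat s_\delta-J\delta,\hat s_\delta+J\delta]$, replace $I$ by the intersection. Otherwise leave the loop.
>
> **Output:** the midpoint $\hat v_i$ of $I$, and $\hat n_i=y_ie^{-\hat v_i}$.

Intersecting intervals across scales is a device of Lepski and of Goldenshluger and Nemirovski [18].

## 4 Theoretical Analysis

### 4.1 Property of Binomial Thinning

Fix $\alpha\in(0,1)$ and $\pi_0\in[0,1]$. Our assumption on the counts is stated relative to the weights $w$.

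**Assumption 1.** The $n_j$ are fixed numbers, or more generally independent random variables, and

$$\sum_jw_j\mathbb P(n_j=0)\le\pi_0,\qquad\sum_jw_j\mathbb P(n_j\le K)\ge\alpha.$$

**Remark 1.** For fixed counts, $\pi_0=0$ and $\alpha=1/2$, this says that the counts being pooled are positive with weighted median at most $K$. The remaining counts may be arbitrarily large. Results for fixed counts apply conditionally to random counts with any dependence.

The following fact shows which restrictions on the values of a count identify $p$.

**Proposition 1.** *Let $S\subseteq\{0,1,\dots\}$. The map $(g,p)\mapsto g\circ p$, on laws $g\ne\mathbf e_0$ supported in $S$ and $p\in(0,1]$, is injective if and only if $\{0,1\}\not\subseteq S$.*

The next two lemmas quantify this identification from both sides.

**Lemma 1.** *Write $\nu=\nu(\sigma)$ and $B=\nu/\sigma$. With constants depending only on $a$, we have $B\ge c$ and:*

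*(i) $|\psi(y)|\le CB$ for all $y\ge0$.*

*(ii) $|\Psi_n(p)-(1-p/a)^n|\le C\nu$ for all $n\ge0$ and $0\le p\le a$.*

*(iii) $|\Psi_n(p)|\le CB(\nu+p-a)$ for all $n\ge1$ and $a\le p\le1$.*

**Lemma 2.** *Let $\beta\in(0,1)$. There is a positive $c=c(a,K,\beta)\le\min\{1,\log(1/a)\}$ with the following property. For all $m\ge1$ and $0\le u\le c\,\omega(m)$, there are laws $g^0,g^1$ on $\{1,2,\dots\}$, each with mass at most $\beta$ above $K$, such that*

$$\chi^2\big(g^1\circ(ae^u)\,\big\|\,g^0\circ a\big)\le\frac1{10m}.\tag{5}$$

*For $0\le u\le c'm^{-1/(2K)}$, with $c'>0$ depending only on $a$, (5) holds for laws supported on $\{1,\dots,K\}$.*

### 4.2 Recovery Guarantee

All upper bounds follow from one inequality, which holds for every $v\in[\log a,0]^M$.

**Proposition 2.** *Under Assumption 1, for every $h\ge0$, GRAZE satisfies*

$$\big(\mathbb E|\hat v_i-v_i|^2\big)^{1/2}\le C\big(Kh+\Delta^{1/K}\big),\qquad
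\Delta=\pi_0+\nu(\sigma)\Big(1+\frac{\|w\|+\mathcal E_h}\sigma\Big),$$

*where $\mathcal E_h=\sum_jw_j|v_j-v_i|\mathbf 1\{|v_j-v_i|>h\}$ and $C$ depends only on $(a,\alpha)$.*

Let $\mathcal N_i$ be the set of fixed count vectors that satisfy Assumption 1 for the uniform weights on every ball $V_i(h)$. Define

$$r_i=\pi_0^{1/K}+\min_{h\ge0}\big\{h+\omega(|V_i(h)|)\big\}.$$

Our main theorem identifies $r_i$ as the minimax risk.

**Theorem 1.** *There are $c,C>0$, depending only on $(a,\alpha,K)$, such that for every graph, all edge bounds, every $\pi_0$ and every vertex $i$,*

$$c\,r_i\le\inf_{\hat v_i}\ \sup_{n,v}\ \big(\mathbb E|\hat v_i-v_i|^2\big)^{1/2}\le C\,r_i.$$

*The supremum is over $n\in\mathcal N_i$ and $v\in[\log a,0]^M$ satisfying (2). GRAZE attains the upper bound with uniform weights on a minimizing ball and $\sigma=\|w\|$. It needs Assumption 1 only on that ball.*

**Remark 2.** The term $\pi_0^{1/K}$ shows that control of the true zeros cannot be dropped. For Poisson counts with median near $K$, the zero fraction is about $e^{-K}$, so this term is of constant order. This agrees with the non-identifiability of thinned Poisson models.

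Taking all edge bounds equal to zero gives the binomial $n$ problem without replication.

**Corollary 1.** *Let $y_i\sim\mathrm{Bin}(n_i,p)$ for $i=1,\dots,M$, with $M\ge2$ and $p\in[a,1]$. Let the $n_i$ be arbitrary positive integers, at least $\alpha M$ of which are at most $K$. The minimax root mean squared error for $\log p$ is of order*

$$M^{-1/(2K)}\quad\text{if }a\ge\tfrac12,\qquad\big(M^{a/(1-a)}\log M\big)^{-1/(2K)}\quad\text{if }a<\tfrac12.$$

*The same upper bound holds for $\hat N/N-1$. If $K$ varies with $M$, then $p$ can be estimated uniformly consistently if and only if $K=o(\log M)$.*

We now turn to the Laplacian constraint. Let $0=\lambda_1(L)\le\dots\le\lambda_M(L)$ be the eigenvalues. With $\epsilon_v/0=\infty$, put

$$r_G^2=\frac1M\max_{1\le k\le M}\min\Big\{k,\frac{\epsilon_v}{\lambda_k(L)}\Big\},\qquad
\sigma_G=r_G\sqrt{\log\frac e{r_G}},\qquad
\tau=\frac{Mr_G^2}{\epsilon_v}\log\frac1{r_G}.$$

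Both $r_G$ and $\sigma_G$ lie in $(0,1]$. The heat kernel $W=e^{-\tau L}$ is symmetric, and its rows are probability vectors.

**Theorem 2.** *Let $v\in[\log a,0]^M$ satisfy (3).*

*(i) Let the counts be positive, and either fixed or independent. Run GRAZE at each vertex $i$ with the $i$th row of $W$ and $\sigma=\sigma_G$. Then, with $C=C(a,\alpha)$,*

$$\frac1M\mathbb E\|\hat v-v\|^2\le C\,\nu(\sigma_G)^{2/K}+\frac CM\#\Big\{i:\sum_jW_{ij}\mathbb P(n_j\le K)<\alpha\Big\}.$$

*(ii) Even if it is known that every $n_i=1$, any estimator satisfies $\sup_v\frac1M\mathbb E\|\hat v-v\|^2\ge c(a)\,r_G^2$.*

Suppose that the second term in (i) vanishes. Then, up to logarithms, the error with unknown counts is at most the power $\theta/K$ of the minimax error with known unit counts. Corollary 1 shows that this power cannot be improved uniformly over graphs, since $r_G=M^{-1/2}$ on a connected graph with small $\epsilon_v$. If $K=1$ and $a\ge1/2$, not knowing the counts costs at most a factor $C\sqrt{\log(e/r_G)}$ on every graph.

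For consistency, no local condition on the sizes of the counts is needed.

**Corollary 2.** *Fix $a$ and $\bar n\ge1$. For any sequence of graphs and bounds $\epsilon_v$, the following are equivalent. Here consistency means that $\frac1M\mathbb E\|\hat v-v\|^2\to0$ uniformly under (3).*

*(a) Consistent estimation is possible when all $n_i$ are known to equal $1$.*

*(b) Consistent estimation is possible uniformly over all unknown positive $n$ with $\|n\|^2\le\bar n^2M$.*

*(c) $r_G\to0$.*

*When these hold, GRAZE achieves (b), and $\hat N/N\to1$ in probability.*

## 5 Examples

The examples below are derived from the theory; no simulations are reported. We take $\pi_0=0$ and hold $a,\alpha,K$ fixed.

### 5.1 Lattices

On the $d$-dimensional grid with $M$ vertices and $\rho_{jk}=M^{-1/d}$, we have $|V_i(h)|\asymp1+Mh^d$ for $h\le1$. Theorem 1 gives the rate

$$h_*=M^{-1/(2K+d)}\quad(a\ge\tfrac12),\qquad h_*=(M^\theta\log M)^{-1/(2K+d\theta)}\quad(a<\tfrac12).$$

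On paths and planar grids, the same exponent is optimal under the Laplacian constraint.

**Corollary 3.** *Let $d\in\{1,2\}$ and $\epsilon_v=M^{1-2/d}$. Consider independent positive counts with arbitrary laws satisfying $\mathbb P(n_j\le K)\ge\alpha$. For large $M$, the minimax value of $(\frac1M\mathbb E\|\hat v-v\|^2)^{1/2}$ under (3) lies between $ch_*$ and $Ch_*(\log M)^{(d-1)/2}$.*

### 5.2 The log-linear model

Make the model of [1] integer valued by setting $n_j=\lceil\exp(x_j^T\beta+\epsilon_j)\rceil$, with independent $N(0,\sigma_n^2)$ errors and fixed $\sigma_n>0$. If the $x_j^T\beta$ are bounded above, then $\mathbb P(n_j=1)$ is bounded below by some $\alpha>0$. Theorem 2(i) then applies with $K=1$, and its second term vanishes.

Hence $p$ is consistently estimable whenever $r_G\to0$. The regression may contain an intercept, its noise need not be small, and the covariates need not be observed. The constants do deteriorate as small counts become rare.

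## 6 Conclusion

Positivity of the true counts, together with smoothness of the discovery probability, can replace replication, priors and regression models. Under edgewise smoothness, the optimal accuracy is determined by the growth of balls in the graph, a quantile of the counts, the fraction of true zeros, and the lower bound on $p$.

The information comes from small counts. By Corollary 1, positivity alone cannot give uniform consistency once $K$ is of order $\log M$, so heavily aggregated data need further assumptions. Two questions remain open: the exact rate under (3) on each individual graph, and adaptation to the class parameters that GRAZE takes as inputs.

## Appendix

### A.1 Proof of Proposition 1

Thinning by a fixed $p>0$ is injective, because generating functions are analytic. If $g\circ p=g'\circ p'$ with $p<p'$, it follows that $g'=g\circ(p/p')$. Since $g\ne\mathbf e_0$, this law charges both $0$ and $1$. Conversely, a Bernoulli$(q)$ law thinned by $p$ depends only on $pq$. ∎

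### A.2 Proof of Lemma 1

The bound $B\ge c$ follows from the definition of $\nu$. If $a\ge1/2$, then $B=1$, $\Psi_n(p)=(1-p/a)^n$, and $|1-p/a|\le1$ on $[0,1]$. All three claims follow.

Let $a<1/2$. The choice of $\lambda\ge2$ gives

$$\nu\asymp\lambda^{-1/2}e^{-\lambda a/2},\qquad B\asymp\lambda^{-1/2}e^{\lambda(1/2-a)}.\tag{6}$$

For $p\ne2a$ define

$$I_n(p)=\frac1{2\pi\mathrm i}\int_{\Re\xi=p/2}e^{\lambda(\xi-a)}A(\xi)(1-p/\xi)^n\,d\xi,$$

so that $\psi(y)=I_y(1)$. By (1) and (4), $\Psi_n(p)$ is the same integral taken over $\Re\xi=1/2$. We have $|1-p/\xi|\le1$ for $\Re\xi\ge p/2$. The function $A$ has Gaussian decay in vertical strips and a single pole, at $a$, with residue $1$. Shifting the contour gives

$$\Psi_n(p)=(1-p/a)^n+I_n(p),\qquad0<p<2a.\tag{7}$$

We claim that, uniformly in $n\ge0$,

$$|I_n(p)|\le C\lambda^{-1/2}e^{\lambda(p/2-a)}\qquad\text{for }p\in\{a,1\}.\tag{8}$$

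Put $\xi=p(1+\mathrm ix)/2$, so that $1-p/\xi=-e^{-2\mathrm i\arctan x}$. It suffices to bound $|\int_{\mathbb R}e^{\mathrm i\phi}g\,dx|$ by $C\lambda^{-1/2}$, where

$$\phi(x)=\lambda px/2-2n\arctan x,\qquad g(x)=A\big(p(1+\mathrm ix)/2\big).$$

For both values of $p$, $g$ is a Schwartz function depending only on $a$, and $g(0)=0$.

We use van der Corput's lemma [19, Ch. VIII, §1.2]. Suppose that $|\phi^{(r)}|\ge t$ on an interval, where either $r=2$, or $r=1$ and $\phi'$ is monotone. Then the integral over that interval has modulus at most $Ct^{-1/r}(\sup|g|+\int|g'|)$.

If $n\le\lambda p/8$, then $\phi'\ge\lambda p/4$, and $\phi'$ is monotone on each half-line. The integral is therefore $O(1/\lambda)$.

If $n>\lambda p/8$, consider the intervals $2^k\le|x|\le2^{k+1}$ for $k\in\mathbb Z$. On each of them,

$$|\phi''(x)|=\frac{4n|x|}{(1+x^2)^2}\ge c\lambda\min\{2^k,2^{-3k}\},\qquad\sup|g|+\int|g'|\le C\min\{2^k,2^{-2k}\}.$$

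Each contributes at most $C\lambda^{-1/2}2^{-|k|/2}$, and summing proves (8).

Claim (i) is (8) with $p=1$. With $p=a$, (6)–(8) give $|\Psi_n(a)-\mathbf 1\{n=0\}|\le C\nu$. For $p\le a$ we have $\Psi_n(p)=\mathbb E\Psi_{n'}(a)$ with $n'\sim\mathrm{Bin}(n,p/a)$, which proves (ii).

For (iii), first let $a\le p\le\min\{3a/2,1/2\}$. The line $\Re\xi=p/2$ stays at distance at least $a/4$ from the pole. Taking absolute values and using (6),

$$|I_n(p)|\le Ce^{-\lambda a/2}e^{\lambda(1/2-a)/2}\le C\nu B.$$

Also $|1-p/a|^n\le(p-a)/a$ for $n\ge1$, so (7) gives (iii). For larger $p$, the difference $p-a$ is bounded below, and (iii) follows from (i). ∎

### A.3 Proof of Lemma 2

Put $q=e^{-u}$ and $x=1-q\le u$.

**Bounded counts.** Let $g^0=\mathbf e_K$, and let $g^1$ be $\mathrm{Bin}(K,q)$ conditioned to be positive. The observed laws $P_0=g^0\circ a$ and $P_1=g^1\circ(a/q)$ satisfy $P_0=(1-x^K)P_1+x^K\mathbf e_0$. For $u\le\min\{1/2,\log(1/a)\}$, therefore,

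$$\chi^2(P_1\|P_0)=\Big(\frac{x^K}{1-x^K}\Big)^2\big((1-a)^{-K}-1\big)\le4\Big(\frac{u^2}{1-a}\Big)^K.$$

This proves the last assertion with $c'=\min\{\sqrt{(1-a)/40},\log(1/a)\}$. It also proves the whole lemma when $a\ge1/2$.

**A nearly invisible perturbation.** Let $a<1/2$ and $\sigma=m^{-1/2}$, with $\lambda,\nu,B$ as in (6). Define

$$b_k=\frac\lambda{(\lambda+k)(\lambda+k+1)}=\int_0^1s(1-s)^k\,\lambda(1-s)^{\lambda-1}ds,\qquad k\ge0.$$

This is a mixture of geometric laws. A geometric law with mean $t$ is the $a$-thinning of one with mean $t/a$. Hence $b$ is the $a$-thinning of the law of some count $Z$.

Now let

$$D(z)=(1-z)^2\exp\Big(-\frac{\lambda az}{1-z}\Big)=\sum_kD_kz^k,\qquad\tilde D(z)=D(1-a+az).$$

Since $\Re\frac1{1-z}\ge\frac12$ in the unit disc, we have there

$$|D|+|D'|/\lambda\le Ce^{\lambda a/2},\qquad|\tilde D|+|\tilde D'|/\lambda\le Ce^{-\lambda(1/2-a)}.$$

Parseval's identity, the bound $1/b_k\le4\lambda+4k^2/\lambda$, and (6) yield

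$$\sum_kD_k^2/b_k\le C\nu^{-2},\qquad\sum_k\tilde D_k^2/b_k\le CB^{-2}.$$

By Cauchy–Schwarz, $\sum_k|D_k|\le C/\nu$. In particular $\tilde D=D\circ a$, and $\sum_kD_k=D(1^-)=0$.

Write $D=\mathbf e_0+D^+-D^-$, where $D^\pm$ are the positive and negative parts on $k\ge1$. Since $\lambda\omega(m)$ is bounded by a constant depending on $(a,K)$, choosing $c$ small makes $\lambda x$ small. Comparing coefficients then gives

$$D^-(x)\le(1+x)^2e^{\lambda ax/(1-x)}-1\le\tfrac12.$$

**The two laws.** Let $\mu=(1-\beta/2)\mathbf e_K+(\beta/2)\,\mathrm{law}(K+Z)$ and

$$\eta=\frac{\mu(x)}{1-D^-(x)}\le2x^K\le2c^K\nu.$$

Define

$$\bar g^0=\mu+\eta D^+,\qquad\bar g^1=(\bar g^0-\eta D)\circ q=(\mu+\eta D^-)\circ q-\eta\mathbf e_0.$$

The mass of $\bar g^1$ at zero is $\mu(x)+\eta D^-(x)-\eta=0$. Thus both are nonnegative measures on the positive integers. They have the same total mass, which is at least $1$. Let $g^0,g^1$ be their normalizations.

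Thinning does not increase a count. The mass of each law above $K$ is therefore at most $\beta/2+C\eta/\nu\le\beta$, for small $c$. Finally,

$$\bar g^1\circ(a/q)-\bar g^0\circ a=-\eta\tilde D,\qquad\bar g^0\circ a\ge\tfrac\beta2(1-a)^K\,b.$$

The divergence in (5) is thus at most $C(a,K,\beta)\eta^2B^{-2}\le4C(a,K,\beta)c^{2K}/m$. Taking $c$ small completes the proof. ∎

### A.4 Proof of Proposition 2

Constants in this proof depend only on $(a,\alpha)$. Put $U=1+\log(1/a)$ and $c_1=\varphi(U/2)/U$. Choose $J$ so that

$$J\ge96,\qquad\alpha c_1J\ge32,\qquad4\varphi(2U)^{J/48-1}\le\alpha c_1.\tag{9}$$

Let $\delta_0=\max\{Kh,(C_0\Delta)^{1/K}\}$, with a large constant $C_0\ge4$. The error never exceeds $\log(1/a)$, so we may assume $\delta_0\le2^{-5}$. Fix a dyadic $\delta\in[\delta_0,2^{-5}]$ and let $\gamma=\delta/K$. Then $h\le\gamma$ and $\nu\le\delta^K\le\gamma$.

**Step 1: the mean of the statistic.** Set $\tilde v_j=v_j$ if $|v_j-v_i|\le\gamma$, and $\tilde v_j=v_i$ otherwise. Composition of thinnings gives $\mathbb E[\Psi_{y_j}(ae^{-s})\mid n_j]=\Psi_{n_j}(ae^{v_j-s})$. For $s\ge v_i+\gamma$ and every $n\ge0$, we claim that

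$$\big|\Psi_n(ae^{v_j-s})-\varphi(s-\tilde v_j)^n\big|\le C\nu+CB|v_j-\tilde v_j|.$$

There are three cases.

- If $n=0$, this follows from Lemma 1(ii), because $\Psi_0$ is constant.
- If $n\ge1$ and $v_j\le s$, use Lemma 1(ii) and the fact that $\varphi^n$ is $1$-Lipschitz on $[0,\infty)$. Indeed, its derivative is $n\varphi^{n-1}(1-\varphi)\le1$.
- If $n\ge1$ and $v_j>s$, then $\tilde v_j=v_i$. Each of $\nu$, $ae^{v_j-s}-a$ and $\varphi(s-v_i)^n$ is at most $v_j-v_i$, so Lemma 1(iii) gives the claim.

Define

$$f_n(u)=\varphi(u)^n-\tfrac14\varphi(u+24\gamma)^n,\qquad F(s)=\sum_jw_j\mathbb Ef_{n_j}(s-\tilde v_j).$$

For $C_0$ large, the claim implies

$$|\mathbb ET_\delta(s)-F(s)|\le C(\nu+B\mathcal E_h)\le\delta^K/4,\qquad s\ge v_i+\gamma.\tag{10}$$

**Step 2: a point near the zero.** Let $s^*$ be the grid point in $[v_i+\gamma,v_i+2\gamma)$. Each $u=s^*-\tilde v_j$ lies in $[0,3\gamma]$. Since $\varphi(24\gamma)\ge12\gamma$, we have $\varphi(u)\le\frac14\varphi(u+24\gamma)$. Hence $f_n(u)\le0$ for all $n\ge1$, while $f_0=3/4$. It follows that $F(s^*)\le\pi_0\le\delta^K/4$, and

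$$\mathbb ET_\delta(s^*)\le\delta^K/2.\tag{11}$$

**Step 3: points far above the zero.** Let $s$ be a grid point with $x=s-v_i\ge J\delta$. Then $x\le U$, and each $u=s-\tilde v_j$ satisfies $u\ge x/2$ and $u+24\gamma\le2x$. By concavity,

$$\frac{\varphi(u+24\gamma)}{\varphi(u)}\le1+\frac{24\gamma}u\le1+\frac{48}{JK},\qquad\varphi(u)\ge c_1x.$$

For $n\le JK/48$, this gives $f_n(u)\ge(1-e/4)\varphi(u)^n\ge0$. In particular, $f_n(u)\ge\frac14(c_1x)^K$ for $n\le K$. For $n>JK/48$, condition (9) gives

$$f_n(u)\ge-\tfrac14\big[2x\,\varphi(2U)^{J/48-1}\big]^K\ge-\tfrac\alpha8(c_1x)^K.$$

By Assumption 1, $F(s)\ge\frac\alpha8(c_1x)^K\ge(z\delta)^K$, where $z=\alpha c_1x/(8\delta)\ge4$. Since $z^K-5/4\ge Kz/2$, (10) yields

$$\mathbb ET_\delta(s)-\delta^K\ge c\,(x/\gamma)\,\delta^K.\tag{12}$$

**Step 4: concentration.** The statistic $T_\delta(s)$ is a sum of independent terms bounded by $CBw_j$, and $B\|w\|\le\Delta$. The $k$th grid point at or above $v_i+J\delta$ has $x/\gamma\ge k$. By (11), (12) and Hoeffding's inequality, $s^*\le\hat s_\delta<v_i+J\delta$ except with probability

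$$2\sum_{k\ge1}\exp\big(-ck^2\delta^{2K}/\Delta^2\big)\le C(\Delta/\delta^K)^4\le C(\delta_0/\delta)^4.$$

**Step 5: combining scales.** Sum this bound over the dyadic scales from $\delta$ to $2^{-5}$. Except with probability $C(\delta_0/\delta)^4$, all of their intervals contain $v_i$. On that event the algorithm completes scale $\delta$, at which point $I$ contains $v_i$ and has length at most $2J\delta$. Later steps only shrink $I$. Hence

$$\mathbb P(|\hat v_i-v_i|>2J\delta)\le C(\delta_0/\delta)^4$$

for every dyadic $\delta\in[\delta_0,2^{-5}]$. Since the error is bounded, integrating the tail gives $\mathbb E|\hat v_i-v_i|^2\le C\delta_0^2$. ∎

### A.5 Proof of Theorem 1

**Upper bound.** On a ball $V_i(h)$ of size $m$, uniform weights give $\mathcal E_h=0$ and $\|w\|=m^{-1/2}$. Apply Proposition 2 with $\Delta=\pi_0+2\nu(m^{-1/2})$.

**Two tools.** The first is Le Cam's two-point argument. Let $v^0,v^1$ be admissible, with $v_i^1-v_i^0=\delta$, and give each a prior on $n$. Suppose that both priors assign probability at least $0.9$ to $\mathcal N_i$, and that the two laws of $y$ are within $0.2$ in total variation. Then any estimator satisfies

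$$\sum_{k=0}^1\mathbb P_k\big(|\hat v_i-v_i^k|\ge\delta/2,\ n\in\mathcal N_i\big)\ge0.6.$$

Some fixed admissible pair $(n,v)$ therefore has root mean squared error at least $\delta/4$.

The second tool checks membership in $\mathcal N_i$. Suppose that vertices are marked independently, each with probability at most $\beta$. Then

$$\mathbb P\big(\text{the marked fraction of some ball }V_i(h)\text{ exceeds }t\big)\le\beta/t.\tag{13}$$

To see this, order the vertices by distance from $i$ and dominate the marks by i.i.d. Bernoulli$(\beta)$ variables. Their running averages form a reverse martingale, and Doob's maximal inequality gives (13).

**The graph term.** Let $r=\min_h\{h+\omega(|V_i(h)|)\}$ and $m=|V_i(r/2)|$. Taking $h=r/2$ shows that $\omega(m)\ge r/2$. Take $c$ from Lemma 2 with $\beta=(1-\alpha)/10$, and set

$$\delta=cr/2,\qquad u_j=(\delta-\rho(i,j))_+,\qquad v_j^0=\log a,\qquad v_j^1=\log a+u_j.$$

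Both vectors lie in $[\log a,0]^M$ and satisfy (2). Moreover $u_j\le c\,\omega(m)$, and $u$ vanishes outside $V_i(r/2)$.

Inside that ball, draw the counts independently from the laws of Lemma 2 with $u=u_j$. Outside it, set them to $1$. Marking the counts above $K$, (13) shows that each prior gives $\mathcal N_i$ probability at least $0.9$. The joint $\chi^2$ divergence is at most $(1+\frac1{10m})^m-1\le e^{0.1}-1$, so the total variation is below $0.17$. The risk is at least $cr/8$.

**The term for true zeros.** Let $\pi_0>0$ and $\delta=\min\{0.1,\log(1/a)\}\,\pi_0^{1/K}$. Compare $p_j=a$ and $n_j=K$ with $p_j=ae^\delta$ and independent $n_j\sim\mathrm{Bin}(K,e^{-\delta})$. The laws of $y$ are identical. All counts are at most $K$, and $\mathbb P(n_j=0)\le\delta^K\le\pi_0/10$. By (13) and the two-point argument, the risk is at least $\delta/4$.

The larger of the two lower bounds is at least a constant times $r_i$. ∎

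### A.6 Proof of Corollary 1

Apply Theorem 1 to a connected graph with all $\rho_{jk}=0$ and $\pi_0=0$. The only ball is $V$, so $r_i=\omega(M)$.

For the total, put $S=\sum_iy_i/(pN)$. Since $N\ge M$, we have $\mathbb E(S-1)^2\le1/(aM)\le C\omega(M)^2$. The claim follows from

$$|\hat N/N-1|=|e^{v-\hat v}S-1|\le\big(|S-1|+|\hat v-v|\big)/a.$$

Finally, Proposition 2 bounds the minimax risk above by $CM^{-\theta/(2K)}$. The last assertion of Lemma 2, with $m=M$, and the two-point argument bound it below by $cM^{-1/(2K)}$. Neither constant depends on $K$, and both bounds tend to zero exactly when $K=o(\log M)$. ∎

### A.7 Proof of Theorem 2

**(i)** If $k>Mr_G^2$, then $\lambda_k(L)\ge\epsilon_v/(Mr_G^2)$, so $e^{-2\tau\lambda_k(L)}\le r_G^2$. Writing $W_i$ for the $i$th row, we obtain

$$\sum_i\|W_i\|^2=\operatorname{tr}e^{-2\tau L}\le2Mr_G^2.$$

Let $\mathcal E^{(i)}=\sum_jW_{ij}|v_j-v_i|$. Jensen's inequality and $I-W\preceq\tau L$ give

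$$\sum_i(\mathcal E^{(i)})^2\le\sum_{i,j}W_{ij}(v_i-v_j)^2=2v^T(I-W)v\le2Mr_G^2\log(1/r_G).$$

These two bounds add up to $2M\sigma_G^2$. At each vertex with $\sum_jW_{ij}\mathbb P(n_j\le K)\ge\alpha$, Proposition 2 with $h=\pi_0=0$ gives

$$\mathbb E|\hat v_i-v_i|^2\le C\nu(\sigma_G)^{2/K}\Big(1+\frac{\|W_i\|^2+(\mathcal E^{(i)})^2}{\sigma_G^2}\Big).$$

At the other vertices the error is at most $\log(1/a)$. Averaging proves (i).

**(ii)** Fix $k$, and let $\mathcal U$ be the span of the first $k$ eigenvectors. Let $Z$ be a standard Gaussian vector in $\mathcal U$. Its coordinates have variances $s_j^2\le1$ that sum to $k$.

Šidák's inequality [20] states that $\mathbb P(\|Z\|_\infty\le1)\ge\prod_j\mathbb P(|Z_j|\le1)$ for every centered Gaussian vector. Each factor is at least $\max\{1-s_j^2,1/2\}\ge e^{-2s_j^2}$, so the product is at least $e^{-2k}$. Also,

$$\mathbb P(\|Z\|^2>16k)\le2^{k/2}e^{-4k}\le e^{-2k}/2.$$

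The Gaussian density is at most $(2\pi)^{-k/2}\le1/2$. Consequently the set

$$Q=\{x\in\mathcal U:\|x\|_\infty\le1,\ \|x\|^2\le16k\}$$

has $k$-dimensional volume at least $e^{-2k}$.

Draw $X$ uniformly from $Q$, and put $v=\frac12(\log a)\mathbf 1+tX$ with $t^2=c\min\{1,\epsilon_v/(k\lambda_k(L))\}$. For small $c=c(a)$, this vector lies in $[\log a,0]^M$ and satisfies (3).

When all $n_j=1$, the Kullback–Leibler divergence of the law of $y$ given $X$ from Bernoulli$(\sqrt a)^{\otimes M}$ is at most $Ct^2\|X\|^2\le Ck$. The mutual information between $X$ and $y$ is therefore at most $Ck$. Hence the conditional differential entropy satisfies $H(X\mid y)\ge-(C+2)k$. Gaussian laws maximize entropy for a given second moment, so every estimator satisfies

$$\mathbb E\|\hat v-v\|^2\ge t^2\frac k{2\pi e}e^{2H(X\mid y)/k}\ge c\min\Big\{k,\frac{\epsilon_v}{\lambda_k(L)}\Big\}.$$

Maximizing over $k$ proves (ii). ∎

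### A.8 Proof of Corollary 2

Statement (b) implies (a), and (a) implies (c) by Theorem 2(ii).

Assume (c). Apply Theorem 2(i) with $\alpha=1/2$ and $K=\lceil\sqrt{\log(e/\sigma_G)}\rceil$. Then $K\to\infty$ and $\nu(\sigma_G)^{2/K}\le\sigma_G^{2\theta/K}\to0$. The columns of $W$ sum to one, so by Markov's inequality the number of exceptional vertices is at most

$$2\#\{j:n_j>K\}\le2\bar n^2M/K^2.$$

This proves (b). For the total, $y_i\le n_i$ gives

$$|\hat N-N|\le\frac1a\|n\|\,\|\hat v-v\|+\Big|\sum_i(y_i/p_i-n_i)\Big|.$$

The first term has expectation $o(M)$. The last sum is centered, with variance at most $N/a$. Since $N\ge M\ge r_G^{-2}\to\infty$, we get $\hat N/N\to1$ in probability. ∎

### A.9 Proof of Corollary 3

Let $\ell=\lceil h_*M^{1/d}\rceil$, so that $\omega(\ell^d)\asymp h_*$.

**Upper bound.** Cover the grid by cubes of side $\ell$, with each vertex in at most $2^d$ of them. Within a cube, $(v_j-v_k)^2$ is at most the cube's Laplacian energy times the effective resistance between $j$ and $k$. That resistance is at most $R=\ell$ for $d=1$, and at most $R=C\log\ell$ for $d=2$ [21].

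At each vertex, apply Proposition 2 with uniform weights on a cube containing it, $\sigma=\ell^{-d/2}$, and $h$ equal to the oscillation of $v$ on that cube. The average squared error is at most

$$C\big(\omega(\ell^d)^2+R\,\ell^d\epsilon_v/M\big)\le Ch_*^2(\log M)^{d-1}.$$

**Lower bound.** Choose at least $cM/\ell^d$ disjoint cubes of side $\ell$. On each such cube $Q$, put $u_j=ch_*\operatorname{dist}(j,\mathbb Z^d\setminus Q)/\ell$. Give each cube a bit $k\in\{0,1\}$. Inside it, set $v_j=\log a+ku_j$, and draw $n_j$ from the law $g^k$ of Lemma 2 with $u=u_j$, $m=\ell^d$ and $\beta=1-\alpha$. Elsewhere set $v_j=\log a$ and $n_j=1$.

All edge increments are at most $cM^{-1/d}$, so (3) holds for small $c$. Flipping one bit changes the law of $y$ by less than $0.17$ in total variation. It changes $v$ only on that cube, by squared norm at least $c\ell^dh_*^2$. Summing the two-point bounds over the cubes, as in Assouad's lemma [22, Theorem 2.12], gives $\sup\mathbb E\|\hat v-v\|^2\ge cMh_*^2$ for every estimator. ∎
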